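# A Fourth-Root Law for the Amplification of Policy Drift in Online Laplacian Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian representation can be learned alongside a changing policy by descending the asymmetric graph drawing objective (AGDO), in which each of $d$ vectors reacts only to the vectors before it. This paper asks how much that chain of dependencies magnifies a change of policy. The answer is governed by the ratio $\kappa$ of the largest to the smallest stationary probability. Up to polynomial factors, the worst-case ratio of tracking error to policy drift is $\big(\Theta(\kappa^{1/4})\big)^d$. The upper bound holds near the true representation in every environment with separated eigenvalues, and its base does not depend on the eigengaps. The lower bound holds for the nonlinear iteration, at arbitrarily small step sizes, in a rapidly mixing environment with $2d+2$ states and two actions. It shows that the stationarity bound originally stated for online AGDO can fail by a factor exponential in $d$. For $\kappa\le3$ the amplification is only polynomial. Consequently, dividing the update by a rough estimate of the stationary distribution removes the exponential factor.

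## 1 Introduction

The low eigenvectors of the Laplacian of a policy's transition graph serve as features for value approximation, reward shaping and exploration (Mahadevan & Maggioni, 2007; Wu et al., 2018). They depend on the policy, so it is attractive to learn the representation and the policy together (Klissarov & Machado, 2023).

Anonymous (n.d.) formalize this as online projected descent on the asymmetric graph drawing objective (AGDO). A stop-gradient operator makes the $i$-th vector orthogonalize itself against the earlier vectors without acting back on them, so the ordered eigenvectors are the only stable equilibrium. That work bounds the size of the updates by the total policy drift, with constants polynomial in the dimension $d$. Its experiments show that accuracy suffers when the drift is large.

The stop gradient raises a question. When the policy moves, the second vector chases a moving target, the third chases the second, and so on. *Does the disturbance grow as it passes down this chain, and at what rate?* Perturbation theory for the eigenvectors does not decide this, since it describes only where the iterates eventually settle. The eigenvalues of the Jacobian do not decide it either, since they do not depend on the coupling between different vectors.

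We determine the rate up to an absolute constant per coordinate. It depends on a quantity that the policy itself controls, the imbalance $\kappa=\max_s\rho(s)/\min_s\rho(s)$ of the stationary distribution. Each coordinate multiplies the disturbance by at most $16\kappa^{1/4}$, and there is no exponential growth when $\kappa\le3$ (Theorem 1). For large $\kappa$, a factor of order $\kappa^{1/4}$ per coordinate does occur (Theorem 2). Rescaling the update state by state removes the effect (Corollary 1).

## 2 Literature Review

This section places the results among work on Laplacian objectives, hierarchical eigensolvers and cascades.

**Graph Drawing Objectives.** Wu et al. (2018) learn the span of the low eigenvectors, and Wang et al. (2021) add weights that single out the individual eigenvectors. Gomez et al. (2023) use stop gradients instead and prove local stability for a fixed policy. AGDO is essentially their objective without dual variables. These results do not bound the distance from the iterates to a moving representation.

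**Hierarchical Eigensolvers.** Triangular updates go back to Sanger (1989). For uniform $\rho$, unprojected descent on AGDO is the method TriOFM of Gao et al. (2020). Their local bound for the $i$-th vector is a decaying exponential times a polynomial in time of degree $i-1$, which does not exclude a transient exponential in $i$. Gemp et al. (2022) and Liao et al. (2025) control related schemes one level at a time. For inexact sequential deflation, Liao et al. (2024) bound the accumulated error by a product with one factor $3+2\lambda_j/\mathrm{gap}_j$ per level, or a factor $8$ per level when enough power steps are used. These are upper bounds for a fixed matrix. We know of no earlier matching bounds on the growth rate for AGDO, or of a criterion for polynomial growth under non-uniform $\rho$.

**Cascades.** Geometric growth of disturbances along a one-way chain is called string instability in the control of vehicle platoons (Seiler et al., 2004). Ariq & Wiest (2026) find the exact worst transient of a linear gradient cascade with two levels. Our cascade has $d$ levels, and its couplings cannot be chosen freely. The error is essentially an infinitesimal rotation, and its antisymmetry lowers the exponent from the $1/2$ of a level-by-level estimate to $1/4$.

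## 3 Preliminaries

We recall the setting and the algorithm of Anonymous (n.d.).

**Notation.** We write $|x|$ for the Euclidean norm, $x(k)$ for the $k$-th entry, and $\|x\|_Q^2=x^*Qx$. The vectors $x_{\le i}$ and $x_{>i}$ keep the indicated entries of $x$ and have zeros elsewhere. The symbol $\preceq$ denotes the semidefinite order.

**Reinforcement Learning.** A Markov decision process (MDP) has $n>d$ states and finitely many actions. A policy $\pi$ induces a transition matrix $P$ with stationary distribution $\rho$. Put $D=\operatorname{diag}(\rho)$ and $\langle u,v\rangle_\rho=u^\top Dv$.

**Laplacian Representation.** The Laplacian $L=I-\frac12(P+D^{-1}P^\top D)$ is self-adjoint for $\langle\cdot,\cdot\rangle_\rho$. It has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$ and $\rho$-orthonormal eigenvectors $e_1,\dots,e_n$.

**Learning the Laplacian Representation.** With $[\![\cdot]\!]$ denoting the stop gradient, AGDO is

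$$\mathcal L(u)=\sum_{i}\langle u_i,Lu_i\rangle_\rho+b\sum_{j<i}\langle u_i,[\![u_j]\!]\rangle_\rho^2+\frac b2\sum_i\big(\|u_i\|_\rho^2-1\big)^2 .$$

The update direction for $u_i$ is

$$g_i(u)=2D\Big((L-b)u_i+b\sum_{j\le i}\langle u_i,u_j\rangle_\rho\,u_j\Big).\tag{1}$$

When the eigenvalues are simple, the stable equilibrium is, up to signs, $u_i^*=\sqrt{a_i}\,e_i$ with $a_i=1-\lambda_i/b$.

## 4 Amplification of Policy Drift

We define the tracking problem, study how errors propagate under a fixed policy, and then let the policy move. All proofs are in Appendix A.

### 4.1 Problem Definition

Given policies $\pi_0,\pi_1,\dots$, online AGDO is the iteration

$$u_i^{(t+1)}=\operatorname{Proj}_t\big(u_i^{(t)}-\eta\,g_i^{(t)}(u^{(t)})\big),\qquad i=1,\dots,d,\tag{2}$$

where $\operatorname{Proj}_t$ projects onto $\{v:\|v\|_{\rho_t}^2\le2\}$. Throughout, $b\ge3$ and $0<\eta\le1/\alpha$, where $\alpha=2+14b+4bd$ as in Anonymous (n.d.). The drift, the tracking error and the gradient map are

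$$\delta_t=\max_s\sum_a|\pi_{t+1}(a|s)-\pi_t(a|s)|,\qquad \mathrm{err}_t=\max_{i\le d}\min_\pm\big\|u_i^{(t)}\pm u_i^{*(t)}\big\|_{\rho_t},\qquad G^{(t)}=\frac{u^{(t)}-u^{(t+1)}}\eta .$$

**Assumption 1.** *Every $\pi_t$ induces an ergodic chain with $\rho_t\ge\rho_{\min}>0$, and $\lambda_{i+1}^{(t)}-\lambda_i^{(t)}\ge\Delta$ for $i\le d$, where $0<\Delta\le1$.*

**Assumption 2.** *For every $t$, $\max_s\rho_t(s)\le\kappa\min_s\rho_t(s)$.*

We may take $\kappa\le1/\rho_{\min}$. Since also $d<n\le1/\rho_{\min}$, every polynomial factor is bounded by a power of

$$B=\frac b{\Delta\rho_{\min}} .$$

The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le B^CY$. No dependence on $\eta$ is hidden in this notation. Finally, set

$$\mu=\begin{cases}1,&\kappa\le3,\\ 16\,\kappa^{1/4},&\kappa>3.\end{cases}$$

### 4.2 Error Propagation in AGDO

Fix a policy and identify each function with its coordinates in the basis $e_1,\dots,e_n$. Multiplication by $(\max\rho)/\rho$ becomes a real symmetric matrix $M$. With $h=2\eta\max\rho$ we have

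$$I\preceq M\preceq\kappa I,\qquad hb\le1/9,\qquad \eta/B\le h\le2\eta.\tag{3}$$

Let $x_i=\sqrt{a_i}\,(u_i-u_i^*)$, and define

$$y_i=\sum_{j<i}x_j(i)\,e_j,\qquad H_i=\operatorname{diag}\big(\underbrace{ba_i,\dots,ba_i}_{i-1},\ 2ba_i,\ \lambda_{i+1}-\lambda_i,\dots,\lambda_n-\lambda_i\big).$$

Since $1/3\le a_i\le1$, we have $\Delta I\preceq H_i\preceq2bI$.

**Lemma 1.** *Let $(Jx)_i=M^{-1}H_i(x_i+y_i)$ and $A=I-hJ$. If $\max_{j\le i}|x_j|\le1$, an unprojected step maps $x_i$ to $(Ax)_i+hr_i$, where $|r_i|\lesssim\max_{j\le i}|x_j|^2$.*

Thus an error of $u_j$ along $e_i$ pushes $u_i$ along $-e_j$. If $M=I$, the disturbance stops there. Otherwise $M^{-1}$ turns part of the push toward later eigenvectors, and the disturbance travels on. The next lemma limits how fast it can grow.

**Lemma 2.** *Let $I\preceq Q_d\preceq\dots\preceq Q_1\preceq KI$ be real symmetric $n\times n$ matrices. Let $c_1,\dots,c_d\in\mathbb C^n$ satisfy $c_i(l)=-c_l(i)$ for all $i,l\le d$. Suppose that $c_l=0$ for $l<j$, and that for all $i>j$*

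$$\|c_i\|_{Q_i}\le5\min\{\|c\|_{Q_i}:\ c_{\le i}=(c_i)_{\le i}\}.\tag{4}$$

*Then $|c_i|\le K\,(84\sqrt K)^{(i-j)/2}\,|c_j|$ for all $i\ge j$.*

The proof uses two potentials. At level $i$, one grows by a factor $O(v)$ and the other by $O(\sqrt K/v)$, where $v$ is a Cholesky pivot of $Q_i$. Their geometric mean therefore grows by $O(K^{1/4})$.

**Proposition 1.** *Under Assumptions 1 and 2, $A$ is block lower triangular, and for $j\le i$ and $t\ge0$,*

$$\|(A^t)_{ij}\|\le B^C\mu^{\,i-j}\exp(-ht/B^C).$$

### 4.3 Tracking Analysis of Online AGDO

We first give the upper bound. The policy may travel arbitrarily far, provided that it moves slowly.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $\delta=\sup_t\delta_t$, and suppose that $\mu^d(\mathrm{err}_0+\delta/\eta)\le B^{-C}$. Then, for every $T\ge1$,*

$$\sup_t\mathrm{err}_t\le B^C\mu^d\Big(\mathrm{err}_0+\frac\delta\eta\Big),\qquad \frac1T\sum_{t<T}\mathrm{err}_t\le\frac{B^C\mu^d}{\eta T}\Big(\mathrm{err}_0+\sum_{t<T}\delta_t\Big).$$

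The exponential factor comes only from the matrix $D$ in front of (1). Taking the gradient in $\langle\cdot,\cdot\rangle_\rho$ would cancel $D$, and an approximate cancellation is enough.

**Corollary 1.** *Let Assumption 1 hold, and let $\frac12\rho_t\le\hat\rho_t\le\frac32\rho_t$. Divide $g_i^{(t)}$ in (2) entrywise by $2\hat\rho_t$, and replace $\delta_t$ by $\max\{\delta_t,\|\hat\rho_{t+1}-\hat\rho_t\|_\infty\}$. Then Theorem 1 holds with $\mu=1$, whatever the imbalance.*

For the original iteration, the exponent $1/4$ cannot be improved in either bound of Theorem 1.

**Theorem 2.** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $b\ge3$, $\kappa\ge\kappa_0$ and $d\ge C\log b$. There is an MDP with $2d+2$ states and two actions, together with values $\Delta,\rho_{\min}$ for which $B\le(bd\kappa)^C$, such that the following holds.*

*For every $0<\eta\le1/\alpha$ and $0<\varepsilon\le B^{-C}$, there is a policy sequence satisfying Assumptions 1 and 2 with*

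$$V:=\sum_{t\ge0}\delta_t\le B^C\Big(\frac{\kappa^{1/4}}{2000}\Big)^{-d}\varepsilon,\qquad \sup_t\delta_t\le\eta V,$$

*for which iteration (2), started at $u^{(0)}=u^{*(0)}$, reaches a time $T\le B^C/\eta$ with*

$$\mathrm{err}_T\ge\varepsilon,\qquad\sum_{t\le T}\mathrm{err}_t\ge\frac{\varepsilon}{B^C\eta},\qquad\sum_{t<T}|G^{(t)}|^2\ge\frac{\varepsilon^2}{B^C\eta}.$$

Theorem 2 of Anonymous (n.d.) asserts, for $\eta=1/\alpha$ and in our indexing, that

$$\sum_{t<T}|G^{(t)}|^2\le2\alpha\Big(\mathcal L^{(0)}(u^{(0)})-\mathcal L^*+\sum_{t<T}\delta_{\mathcal L}^{(t)}\Big).\tag{5}$$

Here $\mathcal L^*$ is the least value of the losses. The term $\delta_{\mathcal L}^{(t)}$ is $\delta_t$ times a factor polynomial in $n$, $b$, $1/\rho_{\min}$ and a condition number of the chain. The proof applies the descent lemma to $g$, which is not the gradient of $\mathcal L$.

**Corollary 2.** *In the environments of Theorem 2, the left side of (5) can exceed the right side by a factor $B^{-C}(\kappa^{1/4}/2000)^d$. Hence no polynomial change of constants makes (5) true.*

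This does not exclude a rate of the same order in $T$ with a constant exponential in $d$.

## 5 A Worst-Case Environment

This section constructs the environment of Theorem 2 and explains how it amplifies drift.

**Environment Setup.** Let $n=2d+2$ and $R=\sqrt{\kappa-2}$. Give $d-1$ states the mass $\rho_{\min}$ and the other $d+3$ states the mass $\kappa\rho_{\min}$, with total mass one. Let $\mathcal V$ be the space of functions that sum to zero on each of the two groups. On $\mathcal V$, multiplication by $(\max\rho)/\rho$ has eigenvalue $\kappa$ with multiplicity $d-2$ and eigenvalue $1$ with multiplicity $d+2$.

For a $\rho$-orthonormal basis $e_2,\dots,e_{n-1}$ of $\mathcal V$, group the indices into pairs $\mathcal P_k=\{2k,2k+1\}$, $1\le k\le d$, and put

$$p_k=\frac{e_{2k+1}+e_{2k}}{\sqrt2},\qquad q_k=\frac{e_{2k+1}-e_{2k}}{\sqrt2},\qquad w_k=Rq_k-p_{k+2}\quad(k\le d-2).$$

The $w_k$ are orthogonal and $|w_k|^2=\kappa-1$. Symmetric matrices with equal spectra are orthogonally similar, so the basis can be chosen to make

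$$M|_{\mathcal V}=I+\sum_{k=1}^{d-2}w_kw_k^\top .$$

Complete the basis with $e_1=\mathbf 1$ and a vector $e_n$. Let $\gamma=\rho_{\min}^3$. Define $L$ by $Le_1=0$ and $Le_i=(1-(n-i)\gamma)e_i$ for $i\ge2$. Let $E$ be the operator with matrix $e_3p_2^\top+p_2e_3^\top$ in this basis. The two actions have transition matrices

$$P_\pm=I-L\pm\gamma E .$$

These operators fix $\mathbf 1$, are $\rho$-self-adjoint, and differ from the projection onto constants by at most $n\gamma$ in norm. Hence $|P_\pm(s,s')/\rho(s')-1|\le n\gamma/\rho_{\min}\le\frac12$. They are therefore reversible stochastic matrices that mix in a constant number of steps.

**Policies.** Let $\varphi_t=\min\{1,\eta t\}$ and $\pi_t(\pm|s)=(1\pm V\varphi_t)/2$, where $V\le1/4$. The total drift is $V$, and $\delta_t\le\eta V$. The stationary distribution is always $\rho$, and the Laplacian is $L-V\varphi_t\gamma E$. By Weyl's inequality, Assumption 1 holds with $\Delta=\gamma/2$. Thus $B=2b/\rho_{\min}^4\le2b(n\kappa)^4$.

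**Amplification.** A weighted time average of the linear response to this drift is proportional to the solution of

$$Mx_i+\gamma^{-1}H_i(x_i+y_i)=a_iEe_i,\qquad i=1,\dots,d.\tag{6}$$

**Proposition 2.** *If $\kappa$ exceeds an absolute constant and $d\ge5$, the solution of (6) satisfies $|x_3|\ge1/5$ and*

$$|x_{2k+1}|\ge\tfrac1{10}(R/100)^{k-2}\qquad\text{for }2\le k\le(d-1)/2 .$$

Two effects alternate. The imbalance converts a displacement along $q_k$ into one along $p_{k+2}$ that is larger by a factor of order $R$. Alone this would happen only once, because $p_{k+2}$ is orthogonal to $q_{k+2}$. But the two vectors in a pair have different eigenvalues and respond unequally, which turns a fixed fraction of a $p$-displacement into a $q$-displacement. Each pair of coordinates therefore gains a factor of order $\sqrt\kappa$.

## 6 Conclusion

In the worst case, online AGDO magnifies policy drift by $\Theta(\kappa^{1/4})$ per coordinate. The exponential growth is absent when states are visited almost uniformly, so tests under uniform visitation cannot reveal it. It persists at arbitrarily small step sizes, and a coarse reweighting of the update removes it.

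The results concern the tabular iteration with exact updates, near the true representation. The lower bound uses a constructed environment and a large, unoptimized $\kappa_0$, and the error it certifies is inverse polynomial rather than constant. It remains open at which imbalance exponential growth begins, and how much of it occurs with neural encoders.

## References

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26, 1969.

Anonymous. Online Laplacian-based representation learning in reinforcement learning. Manuscript, n.d. Statements and numbering refer to the double-blind review version.

A. H. Ariq and D. Wiest. Transient amplification in cascaded gradient methods: Exact minimax laws and tracking without resonance. arXiv:2606.04031, 2026.

C. A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electronics Letters*, 6, 1970.

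W. Gao, Y. Li, and B. Lu. Triangularized orthogonalization-free method for solving extreme eigenvalue problems. arXiv:2005.12161, 2020.

I. Gemp, C. Chen, and B. McWilliams. The symmetric generalized eigenvalue problem as a Nash equilibrium. arXiv:2206.04993, 2022.

D. Gomez, M. Bowling, and M. C. Machado. Proper Laplacian representation learning. arXiv:2310.10833, 2023.

Y. Guo and W. A. Strauss. Instability of periodic BGK equilibria. *Communications on Pure and Applied Mathematics*, 48, 1995.

M. Klissarov and M. C. Machado. Deep Laplacian-based options for temporally-extended exploration. *ICML*, 2023.

F. Liao, J. L. Kim, C. Barnum, and A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. *ICML*, 2024.

F. Liao, W. Su, and A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. arXiv:2502.17615, 2025.

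S. Mahadevan and M. Maggioni. Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. *JMLR*, 8, 2007.

J. Prüss. On the spectrum of $C_0$-semigroups. *Transactions of the American Mathematical Society*, 284, 1984.

T. D. Sanger. Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks*, 2, 1989.

P. Seiler, A. Pant, and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Transactions on Automatic Control*, 49, 2004.

K. Wang, K. Zhou, Q. Zhang, J. Shao, B. Hooi, and J. Feng. Towards better Laplacian representation in reinforcement learning with generalized graph drawing. *ICML*, 2021.

Y. Wu, G. Tucker, and O. Nachum. The Laplacian in RL: Learning representations with efficient approximations. arXiv:1810.04586, 2018.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 2015.

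## A Proofs

### A.1 Proof of Lemma 1

In the eigenbasis, $2\eta D$ is $hM^{-1}$. Substitute $u_j=\sqrt{a_j}\,e_j+x_j/\sqrt{a_j}$ into the bracket in (1) and multiply by $\sqrt{a_i}$. The constant term vanishes because $ba_i=b-\lambda_i$. The linear term is

$$(L-\lambda_i)x_i+2ba_i\,x_i(i)\,e_i+b\sum_{j<i}\big(a_jx_i(j)+a_ix_j(i)\big)e_j .$$

Since $\lambda_j-\lambda_i+ba_j=ba_i$, this equals $H_i(x_i+y_i)$. What remains is a sum of $O(d)$ quadratic and cubic terms in $x_1,\dots,x_i$, with coefficients $O(b)$. ∎

### A.2 Proof of Lemma 2

Let $X_l=[c_1,\dots,c_l]$, and let $S_l(Q)$ be the inverse of the leading $l\times l$ block of $Q^{-1}$. The map $S_l$ is monotone for $\preceq$. Define

$$\Phi_i^2=\operatorname{tr}\big(X_i^*Q_iX_i\,S_i(Q_i)\big),\qquad\Psi_i^2=\sum_{l\le i}\|(c_l)_{>i}\|_{Q_i}^2 .$$

Then $\Phi_j\le K|c_j|$ and $\Psi_j\le\sqrt K|c_j|$.

Fix $i>j$. Write $Q_i=F^\top F$, with $F$ lower triangular with positive diagonal, and let $F_l$ be its leading $l\times l$ block. Then $S_l(Q_i)=F_l^\top F_l$. Since $\|F^{-1}\|\le1$ and $\|F\|\le\sqrt K$, the pivot $v=F_{ii}$ lies in $[1,\sqrt K]$. By triangularity, the minimum in (4) equals $|(Fc_i)_{\le i}|$.

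*The first potential.* Let $Y=FX_iF_i^\top$, with columns $Y_1,\dots,Y_i$, so that $\Phi_i^2=\sum_{l\le i}|Y_l|^2$. The first $i-1$ columns form $FX_{i-1}F_{i-1}^\top$. Since $Q_i\preceq Q_{i-1}$,

$$\sum_{l<i}|Y_l|^2=\operatorname{tr}\big(X_{i-1}^*Q_iX_{i-1}S_{i-1}(Q_i)\big)\le\Phi_{i-1}^2 .$$

The top $i\times i$ block of $X_i$ is antisymmetric, and hence so is that of $Y$. Therefore $|(Y_i)_{\le i}|\le\Phi_{i-1}$. From $FX_i=YF_i^{-\top}$ we get

$$Fc_i=Y_i/v+r,\qquad r=\sum_{l<i}(F^{-1})_{il}Y_l,\qquad|r|\le\Phi_{i-1}.$$

Thus $|(Fc_i)_{\le i}|\le2\Phi_{i-1}$, and (4) gives $|Fc_i|\le10\Phi_{i-1}$. It follows that $|Y_i|\le11v\Phi_{i-1}$, and so

$$|c_i|\le10\,\Phi_{i-1},\qquad\Phi_i\le12\,v\,\Phi_{i-1}.\tag{7}$$

*The second potential.* For $l<i$, let $\bar c_l=(c_l)_{>i-1}$. Then $\sum_{l<i}\|\bar c_l\|_{Q_i}^2\le\Psi_{i-1}^2$, and $(F\bar c_l)(i)=v\,c_l(i)$. By antisymmetry,

$$|(c_i)_{\le i}|^2=\sum_{l<i}|c_l(i)|^2\le\Psi_{i-1}^2/v^2 .$$

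Put $\theta=\sqrt K/v\ge1$. Deleting the $i$-th entry of each $\bar c_l$ and using the triangle inequality gives

$$\Big(\sum_{l<i}\|(c_l)_{>i}\|_{Q_i}^2\Big)^{1/2}\le(1+\theta)\Psi_{i-1}.$$

Also $\|(c_i)_{\le i}\|_{Q_i}\le\theta\Psi_{i-1}$. So (4) gives $\|c_i\|_{Q_i}\le5\theta\Psi_{i-1}$, and then $\|(c_i)_{>i}\|_{Q_i}\le6\theta\Psi_{i-1}$. Hence

$$|c_i|\le5\sqrt K\,\Psi_{i-1},\qquad\Psi_i\le7\,(\sqrt K/v)\,\Psi_{i-1}.\tag{8}$$

Multiplying (7) and (8) gives $\Phi_i\Psi_i\le84\sqrt K\,\Phi_{i-1}\Psi_{i-1}$. Consequently

$$|c_i|^2\le50\sqrt K\,\Phi_{i-1}\Psi_{i-1}\le(84\sqrt K)^{i-j}K^{3/2}|c_j|^2.\qquad∎$$

### A.3 Proof of Proposition 1

The diagonal block $M^{-1}H_i$ of $J$ is similar, through $M^{1/2}$, to a symmetric matrix with eigenvalues $\sigma\in[\Delta/\kappa,2b]$. So the eigenvalues of $A$ lie in $(0,1)$.

Let $\zeta\ne0$ satisfy $|1+h\zeta|=1$. Then $\operatorname{Re}(1/\zeta)=-h/2$. Moreover $|\zeta+\sigma|\ge\sigma$, so $\|(\zeta+M^{-1}H_i)^{-1}\|\lesssim1$. We first prove that

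$$\|((\zeta+J)^{-1})_{ij}\|\lesssim\mu^{i-j}.\tag{9}$$

Let $x=(\zeta+J)^{-1}f$, where $f$ is a unit vector supported in block $j$. Then $x_l=0$ for $l<j$, $|x_j|\lesssim1$, and for $i>j$,

$$Mx_i+\zeta^{-1}H_i\tilde x_i=0,\qquad\tilde x_i:=x_i+y_i.\tag{10}$$

In particular $|x_i|\lesssim|y_i|$ for $i>j$, so it suffices to bound $y_i$.

Put $z_i=(x_i)_{>i}$. By the definition of $y_i$, we have $\sum_i|y_i|^2\le\sum_i|z_i|^2$. So if

$$|z_i|\le\tfrac{15}{16}|y_i|\quad\text{for all }i>j,\tag{11}$$

then $\sum_i|y_i|^2\le9|z_j|^2$, and (9) follows.

*Case 1: $\kappa\le3$.* By (10) and (3),

$$\operatorname{Re}\tilde x_i^*Mx_i=\tfrac h2\,\tilde x_i^*H_i\tilde x_i\le\tfrac19|\tilde x_i|^2 .$$

The identity $\|\tilde x_i+x_i\|_M^2=\|y_i\|_M^2+4\operatorname{Re}\tilde x_i^*Mx_i$ then gives $|2\tilde x_i-y_i|^2\le3|y_i|^2+\frac49|\tilde x_i|^2$. Completing the square yields $|\tilde x_i-\frac9{16}y_i|\le\frac{15}{16}|y_i|$. Since $(y_i)_{>i}=0$, this implies (11).

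*Case 2: $|\zeta|\ge8b$.* Here (10) gives $|x_i|\le\frac14|x_i+y_i|$, which again implies (11).

*Case 3: $\kappa>3$ and $|\zeta|<8b$.* Define

$$\mathcal E_i(w)=\|w\|_M^2+|\zeta|^{-1}\|w+y_i\|_{H_i}^2 .$$

As in Céa's lemma, multiply (10) by $(x_i-w)^*$ to obtain

$$\|x_i\|_M^2+\zeta^{-1}\|\tilde x_i\|_{H_i}^2=w^*Mx_i+\zeta^{-1}(w+y_i)^*H_i\tilde x_i .$$

Since $\cos\arg\zeta=-h|\zeta|/2\ge-\frac12$, the left side has modulus at least $\frac12\mathcal E_i(x_i)$. The right side has modulus at most $\sqrt{\mathcal E_i(x_i)\mathcal E_i(w)}$. Therefore

$$\mathcal E_i(x_i)\le4\min_w\mathcal E_i(w).\tag{12}$$

Let $\beta=b/|\zeta|>\frac18$ and $N_i=M+|\zeta|^{-1}\operatorname{diag}\big((\lambda_k-\lambda_i)_+\big)_{k\le n}$. Then

$$\tfrac\beta3\,|(w+y_i)_{\le i}|^2\le\mathcal E_i(w)-\|w\|_{N_i}^2\le2\beta\,|(w+y_i)_{\le i}|^2 .$$

With $\beta'=\min\{\beta,\kappa\}$, let $Q_i=(N_i^{-1}+I/\beta')^{-1}$. This is a parallel sum (Anderson & Duffin, 1969), and it satisfies

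$$\|c\|_{Q_i}^2=\min_w\big(\|w\|_{N_i}^2+\beta'|c-w|^2\big).\tag{13}$$

The matrices $N_i$ decrease with $i$, so $\frac19I\preceq Q_d\preceq\dots\preceq Q_1\preceq\kappa I$.

Set $c_i=z_i-y_i$, so that $c_i(l)=-c_l(i)$. For $i>j$, taking $w=x_i$ in (13) gives $\|c_i\|_{Q_i}^2\le3\mathcal E_i(x_i)$.

Now let $c$ be any vector with $c_{\le i}=-y_i$, and let $w$ attain the minimum in (13) for $c$.

- If $\beta'=\beta$, then $\mathcal E_i(w)\le2\|c\|_{Q_i}^2$.
- If $\beta'=\kappa$, let $w'=w+(c-w)_{\le i}$. Since $N_i$ agrees with $M$ on the first $i$ coordinates, $\mathcal E_i(w')=\|w'\|_{N_i}^2\le2\|w\|_{N_i}^2+2\kappa|c-w|^2=2\|c\|_{Q_i}^2$.

With (12), both cases give $\|c_i\|_{Q_i}^2\le24\|c\|_{Q_i}^2$. Lemma 2 therefore applies to the matrices $9Q_i$ with $K=9\kappa$. Since $84\sqrt{9\kappa}\le\mu^2$ and $c_j=z_j$, we get $|y_i|\le|c_i|\lesssim\mu^{i-j}$. This completes the proof of (9).

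*From the resolvent to powers.* We use the standard Parseval argument for the Gearhart–Prüss theorem (Prüss, 1984), keeping track of $h$. Work in the norm $\|x\|^2=\sum_i\mu^{-2i}|x_i|^2$. In this norm $\|J\|\lesssim1$, and $\|(\zeta+J)^{-1}\|\lesssim1$ by (9). The identity $\zeta(\zeta+J)^{-1}=I-J(\zeta+J)^{-1}$ improves the latter to $\|(\zeta+J)^{-1}\|\lesssim1/(1+|\zeta|)$.

Write $\zeta=(e^{\mathrm i\vartheta}-1)/h$, so that $|\zeta|\ge2|\vartheta|/(\pi h)$. Parseval's identity gives

$$\|x\|_\star^2:=h\sum_{t\ge0}\|A^tx\|^2=\frac1{2\pi h}\int_{-\pi}^\pi\|(\zeta+J)^{-1}x\|^2\,d\vartheta\lesssim\|x\|^2 .$$

Hence $\|Ax\|_\star^2=\|x\|_\star^2-h\|x\|^2\le(1-h/B^C)\|x\|_\star^2$. Since $J$ commutes with $A$, we also have

$$h\|x\|^2=\|x\|_\star^2-\|Ax\|_\star^2\le2\|x\|_\star\,\|hJx\|_\star\le2h\|J\|\,\|x\|_\star^2 .$$

So the two norms agree up to a factor $B^C$, and $\|A^t\|\le B^Ce^{-ht/B^C}$. Restricting to block $(i,j)$ proves the proposition. ∎

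### A.4 Proof of Theorem 1 and Corollary 1

*Dependence on the policy.* Consider two policies in the sequence, with accumulated drift $V$ between them. Their transition matrices satisfy $\|P'-P\|_\infty\le V$. The function $f=\rho'/\rho-1$ has $\rho$-mean zero, so

$$\Delta\rho_{\min}\|f\|_\infty^2\le\langle f,Lf\rangle_\rho=(\rho'-\rho)^\top(I-P)f=\rho'^\top(P'-P)f\le V\|f\|_\infty .$$

Thus $\|f\|_\infty\le BV$. It follows that $g(u)$ changes by $\lesssim V$ whenever all $\|u_i\|_\rho\le2$, and so does the symmetric matrix $D^{1/2}LD^{-1/2}$.

If an eigenvalue of a symmetric matrix is at distance at least $\Delta$ from its neighbors, a symmetric perturbation of norm $\epsilon$ moves the corresponding unit eigenvector by at most $2^{3/2}\epsilon/\Delta$, up to sign (Yu et al., 2015, Corollary 1). Hence each $u_i^*$ also changes by $\lesssim V$, up to sign.

*One window.* We freeze the policy over a window, as is usual for slowly varying systems (Desoer, 1970). Let

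$$\epsilon_t=\max_i\mu^{-i}\min_\pm\|u_i^{(t)}\pm u_i^{*(t)}\|_{\rho_t},$$

so that $\epsilon_t\le\mathrm{err}_t\le\mu^d\epsilon_t$. Fix $t_0$, and use the coordinates of Section 4.2 for $\pi_{t_0}$, with the best choice of signs. Let $|x|_\mu=\max_i\mu^{-i}|x_i|$, and let $V$ be the drift accumulated from $t_0$ to $t$.

Suppose that the projection has been inactive and that all $|x_i|\le1/10$ so far. By Lemma 1 and the estimates above, each step has the form $x\mapsto Ax+hr$, with $|r|_\mu\lesssim V+\mu^d|x|_\mu^2$. By Proposition 1 and variation of constants, there is a $Z=B^C\ge B$ such that

$$|x(t)|_\mu\le Ze^{-h(t-t_0)/Z}\epsilon_{t_0}+Z\Big(V+\mu^d\max_{t_0\le t'<t}|x(t')|_\mu^2\Big),\qquad\epsilon_t\le Z\big(|x(t)|_\mu+V\big).$$

Put $m=\epsilon_{t_0}+V$ and assume that $\mu^dm\le1/(4Z^5)$. Induction on time gives $|x(t)|_\mu\le2Zm$, because the quadratic term contributes at most $4Z^3\mu^dm^2\le m/Z^2$.

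At each step, this bound applies first to the unprojected point. It gives $|x_i|\le1/10$ and $\|u_i\|_{\rho_t}^2\le(1+\sqrt3/10)^2(1+BV)<2$, so the projection is indeed inactive. We conclude that

$$\epsilon_t\le\big(Z^2e^{-h(t-t_0)/Z}+\tfrac14\big)\epsilon_{t_0}+2Z^2V.\tag{14}$$

*All windows.* Take windows of length $\tau=\lceil Z\log(4Z^2)/h\rceil\lesssim1/\eta$, and let $V_k\le\tau\delta$ be the drift in the $k$-th window. By (14),

$$\epsilon_{(k+1)\tau}\le\tfrac12\epsilon_{k\tau}+2Z^2V_k .$$

By induction, $\epsilon_{k\tau}\le\epsilon_0+4Z^2\tau\delta$. For large $C$, the hypothesis of the theorem then guarantees the assumption on $m$ in every window.

Inside a window, (14) gives $\epsilon_t\lesssim\epsilon_{k\tau}+V$, which proves the first bound. Summing the recursion gives $\sum_{t<T}\epsilon_t\lesssim\tau(\epsilon_0+\sum_{t<T}\delta_t)$, which proves the second.

*The corollary.* The reweighting replaces the factor $D$ in (1) by $\operatorname{diag}(\rho/2\hat\rho)$. Take $h=2\eta$, and let $M$ represent multiplication by $2\hat\rho/\rho$. Then (3) holds with $\kappa=3$, and Proposition 1 used nothing else about $h$ and $M$. Since $\hat\rho\ge\rho_{\min}/2$, the new update direction still changes by $\lesssim V$ under accumulated drift $V$. The proof above applies with $\mu=1$. ∎

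### A.5 Proof of Proposition 2

In this proof, $O(\cdot)$ hides only absolute constants.

The span of the even-numbered pairs and the span of the odd-numbered pairs are each invariant under $M$ and every $H_i$. We have $Ee_3=p_2$, $Ee_4=Ee_5=e_3/\sqrt2$, and $Ee_i=0$ otherwise. Thus $x_1=x_2=0$. By induction, for $i\in\mathcal P_k$ both $x_i$ and $y_i$ are supported on pairs whose parity is opposite to that of $k$.

*Coordinates after $i$.* For $i\in\mathcal P_k$ with $i\ge3$ and $k\le(d-1)/2$, let $W_i$ be the principal submatrix of $M+H_i/\gamma$ on $\mathcal P_{k+1}\cup\mathcal P_{k+3}\cup\cdots$. On these coordinates, the $l$-th diagonal entry of $H_i/\gamma$ is $l-i$. Direct multiplication gives

$$W_ip_{k+1}=\sigma_ip_{k+1}+\tfrac12q_{k+1},\qquad\sigma_3=\tfrac52,\qquad\sigma_{2k}=\tfrac92,\quad\sigma_{2k+1}=\tfrac72\quad(k\ge2).$$

Since $W_i\succeq I+w_{k+1}w_{k+1}^\top$, we have $\|W_i^{-1}\|\le1$ and $|W_i^{-1}w_{k+1}|\le1$. As $q_{k+1}=(w_{k+1}+p_{k+3})/R$, it follows that $|W_i^{-1}q_{k+1}|\le2/R$. Hence

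$$W_i^{-1}p_{k+1}=p_{k+1}/\sigma_i+O(1/R).$$

In particular $x_3=a_3W_3^{-1}p_2=\frac25a_3p_2+O(1/R)$. Since $\frac23\le a_3\le1$, we get $\frac15\le|x_3|\le1$ for large $R$.

For $k\ge2$, put $\phi_i=q_{k-1}^\top x_i$. The only term of $M$ that joins the coordinates of $W_i$ to the others is $w_{k-1}w_{k-1}^\top$. So (6) gives

$$(x_i)_{>i}=R\phi_iW_i^{-1}p_{k+1}=\frac{R\phi_i}{\sigma_i}\,p_{k+1}+O(|\phi_i|).\tag{15}$$

*Coordinates before $i$.* The vector $\tilde x_i=x_i+y_i$ solves $(M+H_i/\gamma)\tilde x_i=My_i+a_iEe_i$. Therefore $|\tilde x_i|\le\kappa|y_i|+1$. The first $i$ diagonal entries of $H_i$ are at least $1$, and $\gamma\le\kappa^{-3}$, so

$$|(\tilde x_i)_{\le i}|\le|H_i\tilde x_i|\le\gamma(1+\kappa)(\kappa|y_i|+1)\le2(|y_i|+1)/\kappa .$$

Taking the inner product with $q_{k-1}$ yields, for $i\in\mathcal P_k$ and $k\ge2$,

$$\phi_i=\frac{x_{2k-2}(i)-x_{2k-1}(i)}{\sqrt2}+O\Big(\frac{|y_i|+1}{R^2}\Big).\tag{16}$$

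*The recursion.* Let $\theta_k=|\phi_{2k+1}|$. By (16), both $\phi_4$ and $\phi_5$ equal $-a_3/5+O(1/R)$. So for large $R$ we have $\theta_2\ge\frac1{10}$ and $|\phi_4|\le1.1\,\theta_2$.

Suppose that $|\phi_{2l}|\le1.1\,\theta_l$ for $2\le l\le k$, and that $\theta_l\ge(R/100)\theta_{l-1}$ for $3\le l\le k$. For $i\in\mathcal P_{k+1}$, summing (15) as a geometric series gives $|y_i|+1=O(R\theta_k)$. Substituting (15) into (16), we obtain

$$\phi_i=R\Big(\frac{\phi_{2k}}9-\frac{\phi_{2k+1}}7\Big)+O(\theta_k),\qquad i\in\mathcal P_{k+1}.$$

The main term is the same for both values of $i$, and its modulus is at least $(\frac17-\frac{1.1}9)R\theta_k\ge R\theta_k/50$. Once $R$ exceeds an absolute constant, both hypotheses therefore extend to $k+1$. Since $|x_{2k+1}|\ge\theta_k$, the proposition follows. ∎

### A.6 Proof of Theorem 2

Use the environment of Section 5 and the coordinates of $\pi_0$. By Lemma 1, as long as the projection is inactive on $u_1,\dots,u_i$ and $\max_{j\le i}|x_j|\le1$,

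$$x_i(t+1)=(Ax(t))_i+hV\varphi_tf_i+hr_i(t),\tag{17}$$

where $f_i=\gamma a_iM^{-1}Ee_i$ and $|r_i|\lesssim\max_{j\le i}|x_j|^2+V|x_i|$.

*The linear response.* Define $\ell(0)=0$ and $\ell(t+1)=A\ell(t)+h\varphi_tf$. By Proposition 1, $|\ell_i(t)|\lesssim\mu^i$.

Let $\xi=1+h\gamma$, and average the recursion against the probability weights $\omega_t=(1-\xi^{-1})\xi^{-t}$. This gives

$$\sum_t\omega_t\ell(t)=\bar\varphi\,\bar x,\qquad\bar x=(\gamma+J)^{-1}f,\qquad\bar\varphi=\sum_t\omega_t\varphi_t\ge\xi^{-\lceil1/\eta\rceil}\ge\tfrac12 .$$

The vector $\bar x$ is the solution of (6).

Since $\log\mu^d\lesssim1$, there is a $T_0\lesssim1/\eta$ with $\sum_{t>T_0}\omega_t|\ell_i(t)|\le\frac1{20}$ for every $i$. Let $m_i=\max_{t\le T_0}|\ell_i(t)|$, so that $m_i\ge\frac12|\bar x_i|-\frac1{20}$. For large $\kappa$ we have $R/100\ge\sqrt\kappa/121$. Proposition 2 therefore gives

$$m_3\ge\tfrac1{20},\qquad\max_im_i\gtrsim(\kappa^{1/4}/11)^d .$$

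*Choice of a level.* Let $\nu=\sqrt\mu$, and choose $k\le d$ to maximize $m_k\nu^{-k}$. Then

$$m_i\le m_k\nu^{i-k}\quad\text{for all }i\le d.\tag{18}$$

Taking $i=3$ shows that $m_k\gtrsim\nu^k$. Since also $m_k\lesssim\nu^{2k}$, inequality (18) gives $\max_im_i\lesssim m_k^{1/2}\nu^d$. Therefore

$$m_k\gtrsim\mu^{-d}\big(\max_im_i\big)^2\gtrsim\big(\kappa^{1/4}/1936\big)^d.\tag{19}$$

Recall that $B\le2b(4d\kappa)^4$. If $\kappa_0$ and the constant in $d\ge C\log b$ are large enough, (19) makes $m_k$ exceed any prescribed fixed power of $B$.

Set $V=2\varepsilon/m_k$. Then $V\le1/4$, and $V$ satisfies the stated bound. Moreover $V\lesssim\varepsilon\nu^{-k}$, and $V|\ell_i(t)|\le2\varepsilon\nu^{i-k}$ for $t\le T_0$.

*The nonlinear iteration.* We adapt the usual passage from linear to nonlinear instability (Guo & Strauss, 1995), with the level $i$ in the role of time. We claim that, for $i\le k$ and $t\le T_0$,

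$$|x_i(t)-V\ell_i(t)|\le\tfrac12\varepsilon\nu^{i-k}.\tag{20}$$

Suppose that (20) holds before time $t$. At those times $|x_i|\le3\varepsilon\nu^{i-k}$, and so $|r_i|\lesssim\varepsilon^2\mu^{i-k}$. By (17) and Proposition 1, the unprojected point at time $t$ satisfies

$$|x_i(t)-V\ell_i(t)|\lesssim\sum_{j\le i}\mu^{i-j}\,\varepsilon^2\mu^{j-k}\lesssim\varepsilon^2\nu^{i-k}.$$

For $\varepsilon\le B^{-C}$ with $C$ large, this is below the bound in (20), and the projection is inactive on the first $k$ vectors. The later vectors do not affect these $k$, so the claim follows by induction.

*Conclusion.* Choose $T\le T_0$ with $|\ell_k(T)|=m_k$. By (20),

$$\|u_k^{(T)}-u_k^{(0)}\|_\rho\ge|x_k(T)|\ge\tfrac32\varepsilon .$$

By the first part of Section A.4, the target $u_k^*$, with a suitable sign, has moved by at most $B^CV\le\varepsilon/2$. Its negative is at distance at least $1$ from $u_k^{(T)}$. Hence $\mathrm{err}_T\ge\varepsilon$.

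The error of the $k$-th vector starts at zero and, by (17) and (20), changes by $\lesssim\eta\varepsilon$ per step. It is therefore at least $\varepsilon/2$ at $\gtrsim1/\eta$ times up to $T$, which gives the second inequality.

Finally, $\eta\sum_{t<T}|G^{(t)}|\ge\|u_k^{(T)}-u_k^{(0)}\|_\rho\ge\varepsilon$. By Cauchy–Schwarz,

$$\sum_{t<T}|G^{(t)}|^2\ge\frac{\varepsilon^2}{\eta^2T}\gtrsim\frac{\varepsilon^2}\eta .\qquad∎$$

### A.7 Proof of Corollary 2

Write $U=[u_1,\dots,u_d]$ in the eigenbasis. The value of $\mathcal L$ is $\frac b2\|UU^\top-(I-L/b)\|_F^2$ plus a term that does not depend on $U$. By the Eckart–Young theorem, $u^*$ is a global minimizer, with value $\sum_{i\le d}(\lambda_i-\lambda_i^2/2b)$. In the environment of Section 5, Weyl's inequality therefore gives $\mathcal L^{(0)}(u^{(0)})-\mathcal L^*\le dV$.

The condition number used in (5) is half the largest ratio of a mean first passage time into a state to that state's mean return time. It is at most $1$ here, because $P(s,s')\ge\rho(s')/2$. So $\delta_{\mathcal L}^{(t)}\lesssim\delta_t$, and the right side of (5) is $\lesssim V$.

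Apply Theorem 2 with $\eta=1/\alpha$ and $\varepsilon=B^{-C}$. The left side of (5) is then $\gtrsim1$, while $V\lesssim(\kappa^{1/4}/2000)^{-d}$. ∎
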